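# An Instance-Optimal Simplex Algorithm for Countable-state Discounted Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study discounted Markov decision processes (MDPs) that have countably many states, finitely many actions, and possibly unbounded rewards. For these problems, Lee, Epelman, Romeijn, and Smith gave a simplex algorithm that needs finite data and computation per pivot, improves monotonically, and converges to optimality in value. They left the speed of convergence open. Under their assumptions, we give a simplex algorithm with the same properties whose number of pivots is optimal on every instance, up to a universal factor. For every $m$, after $(3+2\sqrt2)m$ pivots its objective value is at least that of every policy reachable in $m$ pivots, less a tolerance that can be made to decay as fast as desired. No tolerance is lost when optimality cannot be reached in finitely many pivots. The constant $3+2\sqrt2$ is best possible, even for nonmonotone pivot sequences chosen with full knowledge of the data. For a class of problems that includes their inventory and queueing models, a variant of the algorithm finds an $\epsilon$-optimal policy with $O(\log(1/\epsilon))$ pivots and $O(\log^4(1/\epsilon))$ arithmetic operations. On an instance in the same class, the earlier algorithm needs $\epsilon^{-\Omega(1)}$ pivots.

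## 1 Introduction

Inventory and queueing models without a capacity limit lead to MDPs with a countably-infinite state space. An algorithm for such a problem can read only finitely many data before it is stopped. It should therefore maintain a policy that never gets worse and that is as good as possible whenever the interruption comes.

Lee, Epelman, Romeijn, and Smith [11] met the first requirement with a simplex algorithm for a countably-infinite linear programming (CILP) formulation of the MDP. Each pivot changes the action at one state, is found by a finite computation, and improves the policy. Their main theorem [11, Theorem 4.13] states that the objective value $f^k$ after $k$ pivots tends to the optimal value $f^\star$. This paper addresses the second requirement.

### 1.1 Motivation and Contribution

The convergence proof in [11] uses compactness and gives no rate. Section 6 of that paper asks how many iterations, or how much computation, a given accuracy requires.

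There is a natural limit on any answer. Let $E(m)$ be the smallest optimality gap of a policy that differs from the initial policy in at most $m$ states. No simplex algorithm can have a gap below $E(m)$ after $m$ pivots. The best policies for different values of $m$ may conflict, however, and each depends on infinitely many data. We determine exactly how closely one pivot sequence can follow all of them. Let
$$c^\star\triangleq 3+2\sqrt2\approx5.83.$$

1. **An optimal rate on every instance** (Theorem 4.6). Under the assumptions of [11], a monotone and finitely implementable simplex algorithm satisfies
$$f^\star-f^k\le E(m+1)+\eta(m+1)\quad\text{for all } m\ge1,\ k\ge c^\star m,$$
where $\eta$ is any prescribed computable positive sequence decreasing to zero. If optimality cannot be reached in finitely many pivots, the algorithm can be run so that $f^\star-f^k<E(m)$.

2. **Sharpness** (Theorem 5.1). On a two-action MDP with bounded rewards, no pivot sequence achieves this with a smaller constant, even if $E(m)$ is multiplied by an arbitrary constant.

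3. **Total computation** (Theorem 4.7 and Corollary 4.8). The algorithm in item 1 contains an exhaustive search. A variant replaces the search by sorting. For both applications in [11], it reaches accuracy $\epsilon$ with $O(\log(1/\epsilon))$ pivots and $O(\log^4(1/\epsilon))$ arithmetic operations.

4. **An exponential separation** (Theorem 5.2). On an instance covered by the bounds in item 3, the algorithm of [11] needs $\epsilon^{-\Omega(1)}$ pivots. Those bounds therefore require a new pivoting rule.

We also reduce the additional technical assumption of [11] to a tail bound for a single transition, and show that it cannot be omitted.

### 1.2 Literature Review

Finite-state approximations of countable-state MDPs, with error estimates, were studied by White [16, 17] and Cavazos-Cadena [2]. Kuntz et al. [10] approximate a class of CILPs by finite linear programs. These methods do not guarantee an improving sequence of adjacent policies.

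Simplex methods for infinite linear programs include the shadow simplex method [7], which works through growing finite truncations, the method of Ghate and Smith for nonstationary MDPs [8], and that of [11], which is the closest work to ours. Later methods treat more general programs [6, 15]. The recent one of Smith and Ryan [15] does not require iterations to be finite. To our knowledge, the convergence guarantees in this line of work are asymptotic. The iteration bounds of Ye [18] and Scherrer [14] for finite MDPs grow with the number of states.

Several of our ingredients are borrowed.

- Certifying a pivot by comparing a truncated reduced cost with an error bound comes from [8, 11].
- Moving toward a known target while changing each state at most once is the idea behind the Hirsch bound for Leontief substitution systems [9].
- The benchmark $E(m)$ is modeled on best $m$-term approximation, as used for adaptive algorithms in [4].
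- Geometrically growing budgets, and recurrence arguments for their optimality, are standard in online bidding [3]. The number $3+2\sqrt2$ is also the optimal deterministic ratio for the buyback problem with unit penalty [1, 5].
- The counter in Theorem 5.2 adapts an example of Melekopoglou and Condon [12].

### 1.3 Organization

Section 2 gives the model and preliminary facts, and Section 3 defines the benchmark. Section 4 presents and analyzes the algorithm. Section 5 states the lower bounds, and Section 6 discusses the remaining questions. Longer proofs are in the appendices.

## 2 Countable-State MDP

### 2.1 Problem Formulation

The state set is $\mathcal S=\{1,2,\ldots\}$, the action set $\mathcal A$ is finite, and the discount factor is $\alpha\in(0,1)$. Action $a$ in state $s$ earns $r(s,a)$ and leads to $t$ with probability $p(t|s,a)$. We write $[N]=\{1,\ldots,N\}$. Inequalities between functions are pointwise.

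**Assumption** (as in [11] and [13, Section 6.10]) *There are a function $w:\mathcal S\to(0,\infty)$, constants $\kappa<\infty$ and $\lambda\in[0,1)$, and an integer $J\ge1$ such that:*

**A1** $|r(s,a)|\le w(s)$ *for all $s,a$;*

**A2** $\sum_tp(t|s,a)w(t)\le\kappa w(s)$ *for all $s,a$;*

**A3** $\alpha^JP^J_\pi w\le\lambda w$ *for every deterministic Markov policy $\pi$, where $P_\pi^J$ is its $J$-step transition matrix.*

Under A1–A3, some stationary deterministic policy $\sigma^\star$ maximizes the expected total discounted reward from every initial state [13, Theorem 6.10.4]. From now on, a *policy* is thus a map $\sigma:\mathcal S\to\mathcal A$. It has reward vector $r_\sigma$, transition matrix $P_\sigma$, and value function $V_\sigma=\sum_{n\ge0}\alpha^nP_\sigma^nr_\sigma$. Let $V^\star=V_{\sigma^\star}$.

A computation is *finite* if it reads finitely many data entries and performs finitely many arithmetic operations and comparisons. The constants $\alpha,\kappa,\lambda,J$ are known. We make one more assumption.

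**A4** *For $s\le N$ and $a\in\mathcal A$, one can finitely compute a number $\theta(s,a,N)\ge\sum_{t>N}p(t|s,a)w(t)$, and $\theta(s,a,N)\to0$ as $N\to\infty$ for each $(s,a)$.*

By A2, we may and do take $\theta(s,a,N)\le\kappa w(s)$. Remark 4.3 shows that A4 is equivalent to the additional assumption of [11]. It holds automatically in two cases:

- If $w$ is constant, take $\theta=w\cdot\big(1-\sum_{t\le N}p(t|s,a)\big)$.
- If each $p(\cdot|s,a)$ has finite support, take $\theta=\kappa w(s)\mathbf 1\{\sum_{t\le N}p(t|s,a)<1\}$.

### 2.2 Examples

We say that an MDP satisfying A1–A3 has *light upward jumps* if $w$ is bounded by a polynomial and there is a nonnegative integer-valued random variable $Y$, with $\mathbb Ez_0^Y<\infty$ for some $z_0>1$, such that
$$\sum_{t\ge s+i}p(t|s,a)\le\mathbb P(Y\ge i)\quad\text{for all } s,\ a,\text{ and } i\ge1.\tag{1}$$
Both applications in [11] satisfy A1–A3 with an affine $w$ [11, Section 2.2], and both have light upward jumps.

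**Example 1** (Inventory management) The state is the stock level, and at most $M$ units can be ordered per period. Take $Y=M$.

**Example 2** (Flow and service control) The state is the queue length. Arrivals are Poisson, with a mean chosen from a finite set. Take $Y$ to be Poisson with the largest available mean.

### 2.3 Background

The facts in this subsection are standard, and we include their short proofs. For $v\ge0$, let
$$(\mathcal Mv)(s)\triangleq\alpha\max_a\sum_tp(t|s,a)v(t),\qquad L\triangleq\frac1{1-\lambda}\sum_{n=0}^{J-1}(\alpha\kappa)^n\ge1.$$
The operator $\mathcal M$ is monotone, positively homogeneous, and subadditive.

**Lemma 2.1** *We have $\sum_{n\ge0}\mathcal M^nw\le Lw$. Hence $\sum_{n\ge0}\alpha^nP_\sigma^nw\le Lw$ and $|V_\sigma|\le Lw$ for every policy $\sigma$.*

*Proof:* A2 gives $\mathcal Mw\le\alpha\kappa w$. The maximizing actions in $J$ successive applications of $\mathcal M$ define a deterministic Markov policy $\pi$ with $\mathcal M^Jw=\alpha^JP_\pi^Jw\le\lambda w$. Thus $\mathcal M^{iJ+n}w\le\lambda^i(\alpha\kappa)^nw$. Summing over $i\ge0$ and $0\le n<J$ proves the first claim. The others follow from $\alpha^nP_\sigma^nw\le\mathcal M^nw$ and A1. □

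The *reduced cost* of $(s,a)$ at $\sigma$ is
$$\gamma_\sigma(s,a)\triangleq r(s,a)+\alpha\sum_tp(t|s,a)V_\sigma(t)-V_\sigma(s).\tag{2}$$
It is zero when $a=\sigma(s)$.

**Lemma 2.2** *Let $\sigma$ and $\tau$ be policies.*

*(a) If they differ only at $s$ and $\gamma_\sigma(s,\tau(s))>0$, then $V_\tau\ge V_\sigma$ and $V_\tau(s)\ge V_\sigma(s)+\gamma_\sigma(s,\tau(s))$.*

*(b) If $\gamma_\sigma(s,\tau(s))\le\epsilon$ for all $s$, then $V_\tau\le V_\sigma+\epsilon/(1-\alpha)$.*

*Proof:* Put $g(s)=\gamma_\sigma(s,\tau(s))$, so that $V_\tau-V_\sigma=g+\alpha P_\tau(V_\tau-V_\sigma)$. After $n$ substitutions, the remainder is bounded in absolute value by $2L\alpha^nP_\tau^nw$, which tends to zero by Lemma 2.1. Hence
$$V_\tau-V_\sigma=\sum_{n\ge0}\alpha^nP_\tau^ng,\tag{3}$$
and both claims follow. □

## 3 CILP Formulation

Fix weights $\beta(s)>0$ with $\sum_s\beta(s)\le1$, together with finitely computable numbers $\theta_0(N)$ such that
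$$\sum_{s>N}\beta(s)w(s)\le\theta_0(N),\qquad\theta_0(N)\to0.\tag{4}$$
As in [11], $\beta$ is chosen by the user. One can always take $\beta(s)=2^{-s}/(1+w(s))$ and $\theta_0(N)=2^{-N}$. The CILP formulation is
$$\text{(D)}\qquad\max\Big\{\sum_{s,a}r(s,a)x(s,a):\ \sum_ax(s,a)-\alpha\sum_{t,a}p(s|t,a)x(t,a)=\beta(s)\ \ \forall s,\ \ x\ge0,\ x\in l_1\Big\}.$$

The extreme points of (D) correspond to policies [11, Theorem 3.4]. The extreme point of $\sigma$ places mass
$$x_\sigma(s)\triangleq\sum_t\beta(t)\sum_{n\ge0}\alpha^nP_\sigma^n(s|t)$$
on $(s,\sigma(s))$, and its objective value is $f(\sigma)\triangleq\sum_s\beta(s)V_\sigma(s)$. The optimal value is $f^\star=f(\sigma^\star)$. Since
$$0\le V^\star(s)-V_\sigma(s)\le\frac{f^\star-f(\sigma)}{\beta(s)},$$
convergence in value implies pointwise convergence of the value functions. By dominated convergence, it then also holds for any other weights $\beta'\ge0$ with $\sum_s\beta'(s)w(s)<\infty$.

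Let $d(\sigma,\tau)$ be the number of states at which $\sigma$ and $\tau$ differ. Fix a finitely described initial policy $\sigma^0$.

**Definition 3.1** *A* pivot path *is a sequence of policies $\sigma^0,\sigma^1,\ldots$ with $d(\sigma^k,\sigma^{k+1})\le1$ for all $k$. For an integer $m\ge0$, let*
$$\mathcal B_m\triangleq\{\tau:d(\sigma^0,\tau)\le m\},\qquad E(m)\triangleq f^\star-\sup_{\tau\in\mathcal B_m}f(\tau).\tag{5}$$

The set $\mathcal B_m$ consists of exactly the policies that can occur at step $m$ of a pivot path. In particular, every pivot path has $f^\star-f(\sigma^m)\ge E(m)$.

## 4 Simplex Algorithm

The algorithm works in stages. Each stage selects a nearly best policy within a given distance of $\sigma^0$, and then adopts those of its actions that are certified to be improvements. We first develop the error bounds needed for both tasks.

### 4.1 Approximating Reduced Costs

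We use the $N$-state truncation of [11], in which the process ends when it leaves $[N]$. For $s\le N$, define $y_\sigma^N$, $\gamma_\sigma^N$, and $f^N$ by
$$\begin{aligned}
y_\sigma^N(s)&=r_\sigma(s)+\alpha\sum_{t\le N}P_\sigma(t|s)y_\sigma^N(t),\\
\gamma_\sigma^N(s,a)&=r(s,a)+\alpha\sum_{t\le N}p(t|s,a)y_\sigma^N(t)-y_\sigma^N(s),\\
f^N(\sigma)&=\sum_{s\le N}\beta(s)y_\sigma^N(s).
\end{aligned}\tag{6}$$
These quantities depend only on the restriction of $\sigma$ to $[N]$.

We bound their errors by solving an auxiliary finite MDP. Let $u^N\ge0$ be the unique fixed point of the monotone $\alpha$-contraction
$$(H_Nv)(s)\triangleq\max_a\Big\{\alpha L\theta(s,a,N)+\alpha\sum_{t\le N}p(t|s,a)v(t)\Big\},\qquad s\le N.\tag{7}$$
Policy iteration computes $u^N$ finitely. Let
$$\Delta_N\triangleq\sum_{s\le N}\beta(s)u^N(s)+L\theta_0(N).$$

**Lemma 4.1** *For every policy $\sigma$, every $s\le N$, and every action $a$,*
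$$|V_\sigma(s)-y_\sigma^N(s)|\le u^N(s),\qquad|\gamma_\sigma(s,a)-\gamma_\sigma^N(s,a)|\le2u^N(s),\qquad|f(\sigma)-f^N(\sigma)|\le\Delta_N.\tag{8}$$
*As $N\to\infty$, we have $u^N(s)\to0$ for each $s$, and $\Delta_N\to0$.*

*Proof:* See Appendix A.

**Lemma 4.2** *The supremum in (5) is attained, and $E(m)\le2\Delta_m$ for $m\ge1$. If $E(m)>0$, then $E(m+1)<E(m)$.*

*Proof:* Give $\mathcal A^{\mathcal S}$ the product topology, in which it is compact and $\mathcal B_m$ is closed. By Lemma 4.1, $f$ is the uniform limit of the continuous functions $f^N$. Hence it attains its maximum on $\mathcal B_m$.

The policy that equals $\sigma^\star$ on $[m]$ and $\sigma^0$ elsewhere lies in $\mathcal B_m$ and has the same $m$-state truncation as $\sigma^\star$. Thus (8) gives $E(m)\le2\Delta_m$.

If $E(m)>0$, a maximizer in $\mathcal B_m$ is not optimal. It has a positive reduced cost by Lemma 2.2(b) with $\epsilon=0$. Lemma 2.2(a) then gives a strictly better policy in $\mathcal B_{m+1}$. □

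**Remark 4.3** The additional assumption in [11, Section 4.1] asks for a finitely computable $\bar\delta(s,a,N)$ that tends to zero as $N\to\infty$ and bounds, for all policies $\sigma$, the quantity
$$\delta=L\chi(s)+\alpha L\sum_{t\le N}p(t|s,a)\chi(t)+\alpha L\sum_{t>N}p(t|s,a)w(t),$$
where $\chi(s)=\sum_{n\ge0}\alpha^n\sum_{t>N}P_\sigma^n(t|s)w(t)$. This implies A4 with $\theta=\bar\delta/(\alpha L)$.

Conversely, assume A4. We have $\chi\le Lw$ everywhere and $\chi=\alpha P_\sigma\chi$ on $[N]$. Thus $\chi\le H_N\chi$ on $[N]$, and iterating gives $\chi\le u^N$ there. By (7) and $L\ge1$, one may take $\bar\delta(s,a,N)=2Lu^N(s)$.

### 4.2 Simplex Algorithm

Let $\eta(1)\ge\eta(2)\ge\cdots$ be finitely computable positive tolerances tending to zero. The stage budgets are the Pell numbers
$$b_0=0,\qquad b_1=1,\qquad b_{j+1}=2b_j+b_{j-1}.$$

**A staged simplex algorithm for countable-state MDPs**

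1. Initialize: Set $\sigma:=\sigma^0$ and $j:=1$.
2. Choose a target, with $b:=b_j$ and $\varepsilon:=\eta(b)$:

   (a) Let $N$ be the first of $b,2b,4b,\ldots$ with $\Delta_N\le\varepsilon/8$.

   (b) By one of the two rules below, choose $\tau\in\mathcal B_b$ that equals $\sigma^0$ outside $[N]$.
3. Pivot toward the target, with $R:=\{s:\sigma(s)\ne\tau(s)\}$:

   (a) Let $N'$ be the first of $N,2N,4N,\ldots$ such that $R\subseteq[N']$ and $u^{N'}(s)\le(1-\alpha)\varepsilon/8$ for all $s\in R$.

   (b) While some $s\in R$ has $\gamma_\sigma^{N'}(s,\tau(s))>2u^{N'}(s)$, set $\sigma(s):=\tau(s)$, delete $s$ from $R$, and recompute $\gamma_\sigma^{N'}$.
4. Set $j:=j+1$ and return to Step 2.

*Exhaustive rule.* Maximize $f^N(\tau)$ over the finitely many policies allowed in Step 2(b).

*Sorting rule.* Compute a policy $\hat\sigma$ that is optimal at every state of the $N$-state truncation, so that $\gamma^N_{\hat\sigma}\le0$. For $F\subseteq[N]$, let $\tau_F$ equal $\hat\sigma$ on $F$ and $\sigma^0$ elsewhere. Let $F^*$ consist of $b$ states with the largest values of
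$$\psi(s)\triangleq-\beta(s)\gamma^N_{\hat\sigma}(s,\sigma^0(s)).$$
Take $\tau$ to be whichever of $\tau_{F^*}$ and $\tau_{[b]}$ has the larger value of $f^N$.

Let $\sigma^k$ be the policy after $k$ pivots, and write $f^k=f(\sigma^k)$. If only finitely many pivots are ever made, extend the sequence by repeating the last policy.

### 4.3 Proof of Convergence

The first two lemmas hold for either rule.

**Lemma 4.4** *Every stage is a finite computation. Every pivot leaves the value function no smaller at any state and strictly larger at the pivot state. At the end of a stage, $f(\sigma)\ge f(\tau)-\varepsilon/2$.*

*Proof:* By induction on the stage, $\sigma$ is at finite distance from $\sigma^0$, so $R$ is finite. Steps 2(a) and 3(a) terminate by Lemma 4.1, and Step 3(b) makes at most $|R|$ pivots. By (8), each of these pivots has a positive exact reduced cost, so Lemma 2.2(a) applies.

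When Step 3(b) ends, every remaining $s\in R$ satisfies
$$\gamma_\sigma(s,\tau(s))\le4u^{N'}(s)\le(1-\alpha)\varepsilon/2.$$
At every other state, $\sigma(s)=\tau(s)$ and this reduced cost is zero. Lemma 2.2(b) and $\sum_s\beta(s)\le1$ give the last claim. □

**Lemma 4.5** *Let $m\ge1$, and let $j$ satisfy $b_{j-1}\le m<b_j$. Stages $1,\ldots,j$ make fewer than $c^\star m$ pivots in total.*

*Proof:* Call a pivot at $s$ a *reset* if it installs $\sigma^0(s)$. Stage $i$ pivots at each state at most once, and its target lies in $\mathcal B_{b_i}$. It therefore makes at most $b_i$ pivots that are not resets.

Match each reset with the preceding pivot at the same state. That pivot exists, is not a reset, and belongs to an earlier stage. Distinct resets are matched with distinct pivots. The total through stage $j$ is thus at most
$$b_j+2\sum_{i<j}b_i=b_{j+1}-1,$$
where the identity follows by induction on $j$.

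Let $q=1+\sqrt2$ and $\bar q=1-\sqrt2$. Then $b_i=(q^i-\bar q^{\,i})/(2\sqrt2)$ and $q^2=c^\star$. Since $j\ge2$,
$$b_{j+1}-c^\star b_{j-1}=2\bar q^{\,j-1}<1.$$
Therefore $b_{j+1}-1<c^\star b_{j-1}\le c^\star m$. □

We can now prove the main result.

**Theorem 4.6** *Assume A1–A4, and run the algorithm with the exhaustive rule.*

*(a) If $\sigma^k$ is not optimal, the next pivot is found by a finite computation. It satisfies $V_{\sigma^{k+1}}\ge V_{\sigma^k}$ and $f^{k+1}>f^k$.*

*(b) For all integers $m\ge1$ and $k\ge(3+2\sqrt2)m$,*
$$f^\star-f^k\le E(m+1)+\eta(m+1).\tag{9}$$
*In particular, $f^k\to f^\star$ and $V_{\sigma^k}\uparrow V^\star$ pointwise.*

*(c) Suppose that no optimal policy is at finite distance from $\sigma^0$. Then tolerances $\eta(m)$ can be finitely computed from the data so that, for all $m\ge1$ and $k\ge(3+2\sqrt2)m$,*
$$f^k>\max_{\tau\in\mathcal B_m}f(\tau),\qquad\text{that is,}\qquad f^\star-f^k<E(m).\tag{10}$$

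*Proof:* Let $\Phi_N(i)=\max_{\tau\in\mathcal B_i}f^N(\tau)$. Restoring $\sigma^0$ outside $[N]$ preserves both membership in $\mathcal B_i$ and the value of $f^N$. Thus $\Phi_N(i)$ is finitely computable, and the exhaustive rule attains $\Phi_N(b)$. By (8),
$$|\Phi_N(i)-(f^\star-E(i))|\le\Delta_N.$$

We begin with (b). Consider the stage $j$ with $b_{j-1}\le m<b_j$. Its target satisfies
$$f(\tau)\ge\Phi_N(b_j)-\Delta_N\ge f^\star-E(b_j)-2\Delta_N\ge f^\star-E(b_j)-\varepsilon/4.$$
By Lemma 4.4, the gap at the end of the stage is at most
$$E(b_j)+\eta(b_j)\le E(m+1)+\eta(m+1).$$
Lemma 4.5 and monotonicity give (9). The right side of (9) tends to zero by Lemmas 4.1 and 4.2.

If $\sigma^k$ is not optimal, convergence forces a further pivot at some finite stage. Lemma 4.4 now gives (a).

For (c), Lemma 4.2 shows that $E$ is positive and strictly decreasing. For each $i\ge1$, the number
$$\Phi_N(i)-\Phi_N(i-1)-2\Delta_N$$
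is at most $E(i-1)-E(i)$ and converges to this positive quantity as $N\to\infty$. Increase $N$ until the number is positive, and let $e(i)$ be half of it. The tolerances $\eta(m)=\min_{i\le m}e(i)$ are finitely computable, positive, and nonincreasing, and they tend to zero. Since $\eta(m+1)<E(m)-E(m+1)$, (9) implies (10). □

If the budget $m$ is known in advance, one stage with $b=m$ achieves gap at most $E(m)+\varepsilon$ in at most $m$ pivots. The factor $c^\star$ is the cost of serving every budget with a single path.

The exhaustive rule can take time exponential in the budget. The sorting rule takes a number of operations polynomial in $N$ for fixed $\alpha$, and has the following guarantee.

**Theorem 4.7** *With the sorting rule, Theorem 4.6(a) remains true. For all $m\ge1$ and $k\ge c^\star m$,*
$$f^\star-f^k\le2\Delta_m+\eta(m).\tag{11}$$
*If there is a constant $C$ with $x_\sigma\le C\beta$ for every policy $\sigma$, then also*
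$$f^\star-f^k\le C\big(E(m)+\eta(m)\big).\tag{12}$$

*Proof:* Consider again the stage with $b_{j-1}\le m<b_j=b$. Since $\hat\sigma$ maximizes $f^N$, (8) gives
$$|f^N(\hat\sigma)-f^\star|\le\Delta_N,\qquad f(\hat\sigma)\ge f^\star-2\Delta_N.$$
The policies $\tau_{[b]}$ and $\hat\sigma$ agree on $[m]$, so $f(\tau_{[b]})\ge f(\hat\sigma)-2\Delta_m$. By the choice of $\tau$, we also have $f(\tau)\ge f(\tau_{[b]})-2\Delta_N$. Hence
$$f^\star-f(\tau)\le2\Delta_m+4\Delta_N\le2\Delta_m+\varepsilon/2.$$
Lemmas 4.4 and 4.5 give (11). Convergence follows, and with it Theorem 4.6(a).

For (12), apply (3) to the truncation. For any policy $\tau'$,
$$f^N(\hat\sigma)-f^N(\tau')=\sum_{s\le N}x^N_{\tau'}(s)\big(-\gamma^N_{\hat\sigma}(s,\tau'(s))\big),\tag{13}$$
where $x^N_{\tau'}$ is defined like $x_{\tau'}$, with $\beta$ and $P_{\tau'}$ restricted to $[N]$. Every summand is nonnegative, and $\beta\le x^N_{\tau'}\le x_{\tau'}\le C\beta$ on $[N]$. In particular, $C\ge1$.

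Put $G=\sum_{s\in[N]\setminus F^*}\psi(s)$. A policy $\tau'\in\mathcal B_b$ agrees with $\sigma^0$ at all but at most $b$ states, so for it (13) is at least $G$. Hence $G\le E(b)+2\Delta_N$. For $\tau'=\tau_{F^*}$, (13) is at most $CG$. Therefore
$$f^\star-f(\tau)\le CG+2\Delta_N\le C\big(E(b)+\varepsilon/2\big).$$
Lemmas 4.4 and 4.5 now give (12). □

The right side of (11) is finitely computable, so it also provides a stopping criterion.

### 4.4 Examples (continued)

The next result applies to Examples 1 and 2. Reading a data entry counts as one operation. The implied constants depend on the model and on $\rho$.

**Corollary 4.8** *Suppose that the MDP has light upward jumps and $\beta(s)=(1-\rho)\rho^{s-1}$ with $0<\rho<1$. For suitable $\theta$, $\theta_0$, and $\eta$, the algorithm with the sorting rule reaches gap at most $\epsilon$ using $O(\log(1/\epsilon))$ pivots, data from $O(\log(1/\epsilon))$ states, and $O(\log^4(1/\epsilon))$ arithmetic operations.*

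*If $\alpha\mathbb E\rho^{-Y}<1$, as holds for all $\rho$ close enough to one, then (12) also holds, for any tolerances, with*
$$C=\frac1{(1-\rho)(1-\alpha\mathbb E\rho^{-Y})}.$$

*Proof:* Choose $z>1$ so close to one that $z\rho<1$ and $\alpha B<1$, where $B=\mathbb Ez^Y$. Choose $C_1$ with $w(t)\le C_1z^{t/2}$ for all $t$. By (1), $\sum_tp(t|s,a)z^t\le Bz^s$. Thus A4 and (4) hold with
$$\theta(s,a,N)=\min\{\kappa w(s),\,C_1Bz^{s-N/2}\},\qquad\theta_0(N)=C_1z^{-N/2}\,\frac{(1-\rho)z}{1-\rho z}.$$
The function $v(s)=\alpha LC_1B(1-\alpha B)^{-1}z^{s-N/2}$ satisfies $H_Nv\le v$. Consequently $u^N\le v$ and $\Delta_N=O(z^{-N/2})$.

Take $\eta(m)=z^{-m/2}$. By the proof of (11), the gap is at most $\epsilon$ at the end of a stage with budget $O(\log(1/\epsilon))$. Lemma 4.5 gives the pivot bound.

In a stage with budget $b$, the bound on $\Delta_N$ gives $N=O(b)$. Every state of $R$ therefore has index $O(b)$, and the bound on $u^N$ gives $N'=O(b)$. This proves the claim about data.

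For fixed $\alpha$ and $|\mathcal A|$, Howard's policy iteration solves an $n$-state MDP in $O(n)$ iterations [14], and hence in $O(n^4)$ operations. Because the truncation sizes double, all finite MDPs in the stage cost $O(b^4)$ operations together. Step 3(b) solves $O(b)$ linear systems of size $O(b)$, which also costs $O(b^4)$. Summing over the geometrically growing budgets gives the operation bound.

Finally, let $S_n$ be the state process under any policy, with $S_0$ distributed as $\beta$. We claim that, for every integer $t$,
$$\mathbb P(S_n\ge t)\le\rho^{t-1}(\mathbb E\rho^{-Y})^n.$$
This is clear for $n=0$. By (1), $\mathbb P(S_{n+1}\ge t)\le\mathbb P(S_n\ge t-Y)$ with $Y$ independent of $S_n$, which gives the induction step. Multiplying by $\alpha^n$ and summing over $n$ yields $x_\sigma(t)\le C\beta(t)$. □

The order $\log(1/\epsilon)$ of the pivot bound is optimal for this class. If every state is absorbing and earns 0 under $\sigma^0$ and 1 under a second action, then $E(m)=\rho^m/(1-\alpha)$.

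## 5 Lower Bounds

We first show that the constant in Theorem 4.6 is exact. The statement covers all pivot paths, whether or not they are monotone or computable.

**Theorem 5.1** *For every $\alpha\in(0,1)$, there are an MDP with two actions and rewards in $[0,1]$, a positive probability distribution $\beta$, and a constant policy $\sigma^0$ with the following properties. No optimal policy is at finite distance from $\sigma^0$. For every pivot path and every $0<c<3+2\sqrt2$,*
$$\limsup_{m\to\infty}\frac{\min_{k\le cm}\big(f^\star-f(\sigma^k)\big)}{E(m)}=\infty.\tag{14}$$

*Proof:* See Appendix B.

Next we compare with the algorithm of [11]. At a policy $\sigma$, that algorithm tries $N=1,2,\ldots$ in turn. It selects a pair maximizing $\beta(s)\gamma_\sigma^N(s,a)$ over $s\le N$, and pivots as soon as the selected pair satisfies $\gamma_\sigma^N(s,a)>\bar\delta(s,a,N)$.

**Theorem 5.2** *Let $\alpha,\rho\in(0,1)$ and $\beta(s)=(1-\rho)\rho^{s-1}$. Let $h\ge2$ be an integer with $\rho^h<\alpha/2$. There are a two-action MDP, with rewards in $\{-1,0\}$ and upward jumps of size at most $h+1$, and a constant initial policy for which the following holds. For every admissible $\bar\delta$ and every $k\ge1$, the gap of the algorithm of [11] after $k$ pivots is at least*
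$$\alpha(1-\rho)(k+1)^{-6h\log_2(1/\rho)}.$$

*Proof:* See Appendix C.

Corollary 4.8 applies to this instance. The number of pivots needed by the algorithm of [11] is therefore exponentially larger than the number used by ours.

Finally, two qualifications in Theorem 4.6 cannot be removed.

**Proposition 5.3** *Consider deterministic algorithms that read finitely many data before each pivot.*

*(a) Given only A1–A3, no such algorithm is both monotone and convergent in value on all instances.*

*(b) Even with $w\equiv1$, no such algorithm guarantees $f^\star-f^k\le E(m)$ for all $m\ge1$ and $k\ge c^\star m$ on all instances.*

*Proof:* See Appendix D.

## 6 Discussion and Future Research

Theorems 4.6 and 5.1 identify $3+2\sqrt2$ as the exact factor by which one pivot path must, in the worst case, lag behind the best path for each budget. When optimality is infinitely many pivots away, requiring monotonicity and finite data does not increase this factor.

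Pivot counts do not measure all of the work, and we have not carried out numerical experiments. Our efficient rule matches $E(m)$ up to a constant only under the condition $x_\sigma\le C\beta$, so weaker sufficient conditions would be useful. Another question concerns the cost of acquiring data, which was raised in [11]. Corollary 4.8 bounds this cost for one class of problems. We do not know whether a monotone algorithm can use a nearly minimal amount of data on every instance.

## A Proof of Lemma 4.1

Let $e(s)=|V_\sigma(s)-y_\sigma^N(s)|$ for $s\le N$. Subtract the equations defining $V_\sigma$ and $y_\sigma^N$, and use $|V_\sigma|\le Lw$ and A4. This gives
$$e(s)\le\alpha L\theta(s,\sigma(s),N)+\alpha\sum_{t\le N}P_\sigma(t|s)e(t)\le(H_Ne)(s).$$
By monotonicity, $e\le H_N^ne$ for every $n$. Letting $n\to\infty$ gives $e\le u^N$. It follows that
$$|\gamma_\sigma(s,a)-\gamma_\sigma^N(s,a)|\le u^N(s)+\alpha L\theta(s,a,N)+\alpha\sum_{t\le N}p(t|s,a)u^N(t)\le2u^N(s).$$
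Likewise,
$$|f(\sigma)-f^N(\sigma)|\le\sum_{s\le N}\beta(s)u^N(s)+L\sum_{s>N}\beta(s)w(s)\le\Delta_N.$$
This proves (8).

For convergence, extend functions on $[N]$ by zero, and put $g_N(s)=\alpha L\max_a\theta(s,a,N)$ for $s\le N$. Then $0\le g_N\le\alpha\kappa Lw$, and $g_N\to0$ pointwise. For $v\ge0$ we have $H_Nv\le g_N+\mathcal Mv$. Iterating from $v=0$ and using the subadditivity of $\mathcal M$ gives
$$u^N\le\sum_{n\ge0}\mathcal M^ng_N,\qquad0\le\mathcal M^ng_N\le\alpha\kappa L\,\mathcal M^nw.$$

For each fixed $n$, $\mathcal M^ng_N\to0$ pointwise as $N\to\infty$. We prove this by induction on $n$. The functions $\mathcal M^ng_N$ are dominated by $\alpha\kappa L^2w$, which is integrable under each $p(\cdot|s,a)$ by A2. Dominated convergence and the finiteness of $\mathcal A$ then give the claim for $n+1$.

Since $\sum_n\mathcal M^nw\le Lw$, dominated convergence over $n$ gives $u^N(s)\to0$. The same estimate gives $u^N\le\alpha\kappa L^2w$. By (4), $\sum_s\beta(s)w(s)<\infty$, so dominated convergence over $s$ gives $\Delta_N\to0$. □

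## B Proof of Theorem 5.1

The instance is an optimal stopping problem. To compete with a larger budget, a path must undo the stopping decisions that it made for a smaller one.

**Construction.** There is one absorbing state $\partial$ with zero reward. The other states form finite blocks $g=1,2,\ldots$, numbered consecutively. Let $T_g$ be the number of states in the blocks before $g$, and set
$$l_g=g(T_g+1),\qquad n_g=(g+1)l_g,\qquad\zeta_g=\frac1{8g\,n_g!},\qquad\nu_g=\alpha^{n_g-l_g}\zeta_g^{n_g}.$$
We omit the subscript when $g$ is fixed.

Block $g$ has layers $j=l,\ldots,n$, and layer $j$ contains $j$ states. Each state of layer $j$ has two actions:

- *Continue* earns zero and moves to a uniformly random state of layer $j+1$, or to $\partial$ if $j=n$.
- *Stop* earns $\alpha^{n-j}(1-\zeta^j)$ and moves to $\partial$.

The initial policy always continues. All value functions lie in $[0,1]$, and A1–A4 hold with $w\equiv1$.

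Let $\mu_1=1/2$ and $\mu_{g+1}=\nu_g\mu_g/2$. Set $\beta(\partial)=1/2$. Spread mass $(1-\nu_g)\mu_g$ uniformly over the first layer of block $g$, and mass $\nu_g\mu_g/2$ uniformly over its other states. Block $g$ has mass $\mu_g-\mu_{g+1}$, so $\beta$ is a positive probability distribution. Condition (4) holds with $\theta_0(N)=1-\sum_{s\le N}\beta(s)$.

Every optimal policy stops in the last layer of every block. Hence none is at finite distance from $\sigma^0$, and $E(m)>0$ for all $m$ by Lemma 4.2.

**Policies that compete with a budget.** Fix a block $g$ and an integer $m\in[l,n]$. Under a given policy, call a layer *clear* if all its states continue and *full* if all its states stop. Call the policy *$m$-good* if, in this block, all layers $j<m$ are clear and some layer is full.

Start the process uniformly in layer $l$. Put $Z=\zeta^j$ if it stops in layer $j$, and $Z=1$ if it never stops. Its expected discounted reward is $\alpha^{n-l}(1-\mathbb EZ)$. We always have $Z\ge\zeta^n$, and stopping exactly in layer $n$ gives equality.

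Consider the policy that is optimal in the earlier blocks, stops throughout layer $m$ of block $g$, and continues elsewhere. It lies in $\mathcal B_{m+T}$. The first layer of block $g$ contributes at most $\mu\alpha^{n-l}\zeta^m$ to its gap. The rest of that block and all later blocks have total mass $\nu\mu$. Therefore
$$E(m+T)\le\mu\alpha^{n-l}\zeta^m+\nu\mu\le2\mu\alpha^{n-l}\zeta^m.\tag{15}$$

Now let $\sigma$ be a policy that is not $m$-good. If some layer $j<m$ is not clear, the process stops in the first such layer with probability at least $1/n$. Otherwise no layer is full, and the process never stops with probability at least $\prod_{j=l}^n1/j$. In both cases, $Z\ge\zeta^{m-1}$ with probability at least $1/n!$.

On this event, $Z-\zeta^n\ge\zeta^{m-1}/2$. The first layer has mass at least $\mu/2$, and every state contributes a nonnegative amount to the gap. Using (15), we obtain
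$$f^\star-f(\sigma)\ge\frac{\mu\alpha^{n-l}\zeta^{m-1}}{4\,n!}=2g\mu\alpha^{n-l}\zeta^m\ge gE(m+T).\tag{16}$$

**Counting pivots.** Suppose that (14) fails for some path and some $c<c^\star$. Then there are $C$ and $m_0$ such that, for each $m\ge m_0$, some $k\le cm$ has $f^\star-f(\sigma^k)\le CE(m)$.

Fix $c'$ with $\max\{c,1\}<c'<c^\star$. Let $g$ be large enough that $g>C$, $l_g\ge m_0$, and $c(1+1/g)\le c'$. By (16), for every $m\in[l,n]$ the path visits an $m$-good policy by time $c(m+T)$.

Set $m_1=l$. Given $m_i$, let $k_i$ be the first time at which the path is $m_i$-good, and let $j_i\ge m_i$ be a layer that is full at that time. If $j_i<n$, set $m_{i+1}=j_i+1$ and repeat. The $j_i$ strictly increase, so the procedure ends at an index $I$ with $j_I=n$. An $m_{i+1}$-good policy is also $m_i$-good, so the times $k_i$ are nondecreasing.

For $1\le i'<i$, layer $j_{i'}$ is clear at time 0, full at time $k_{i'}$, and clear again at time $k_i$. This takes at least $2j_{i'}$ pivots in that layer. Filling layer $j_i$ takes at least $j_i$ further pivots.

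Put $U_0=0$, $U_i=j_1+\cdots+j_i$, and $j_0=l$. Since $T+1=l/g\le j_{i-1}/g$, we have
$$U_i+U_{i-1}\le k_i\le c(j_{i-1}+1+T)\le c'j_{i-1}\qquad(1\le i\le I).\tag{17}$$
In particular, $j_i\le c'j_{i-1}$. Hence
$$g+1=n/l\le(c')^I.\tag{18}$$

For $2\le i\le I$, let $\xi_i=U_i/U_{i-1}>1$. Dividing (17) by $U_{i-1}$ gives $\xi_2\le c'-1$. For $i\ge3$, it gives
$$\xi_i\le c'-1-\frac{c'}{\xi_{i-1}}\le\xi_{i-1}-\omega,\qquad\omega\triangleq1+2\sqrt{c'}-c',$$
where we used $\xi+c'/\xi\ge2\sqrt{c'}$. Because $1<\sqrt{c'}<1+\sqrt2$, we have $\omega>0$. It follows that $I\le2+c'/\omega$. This bound does not depend on $g$, which contradicts (18) for large $g$. □

## C Proof of Theorem 5.2

Divide the states into consecutive blocks indexed by $n=1,2,4,8,\ldots$, where block $n$ has $h(n+1)$ states. If $o$ states precede block $n$, then $o\le2h(n-1)$. Within this block, define
$$s_i=o+h(i-1)+1,\qquad t_i=s_i+1\qquad(1\le i\le n+1).$$
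The transitions and rewards are as follows:

- For $i\le n$, action 1 at $s_i$ leads to $s_{i+1}$, and action 2 leads to $t_{i+1}$.
- For $i\le n$, both actions at $t_i$ lead to $s_{i+1}$ or $t_{i+1}$ with equal probability.
- Both actions at $s_{n+1}$ earn $-1$ and lead to $t_{n+1}$.
- All other states are absorbing, and all other rewards are zero.

The initial policy uses action 1 everywhere.

For a policy $\sigma$, put $\phi_i=V_\sigma(s_i)-V_\sigma(t_i)$. Then $\phi_{n+1}=-1$. For $i\le n$, we have $\phi_i=\pm(\alpha/2)\phi_{i+1}$, with the plus sign exactly when $\sigma(s_i)=1$. Hence $|\phi_i|=(\alpha/2)^{n+1-i}$ under every policy.

The unused action at $s_i$, for $i\le n$, has reduced cost $-2\phi_i$. Since $\rho^h<\alpha/2$, the numbers $2\beta(s_i)|\phi_i|$ strictly decrease in $i$. The last of them is $\alpha\beta(s_n)$. At all other states the two actions coincide, so both exact and approximate reduced costs vanish there.

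Consider a pivot made in this block by the algorithm of [11]. If $N<s_{n+1}$, all approximate reduced costs in the block are zero, and none exceeds $\bar\delta\ge0$. Thus $N\ge s_{n+1}$. The only state reachable from $s_1,\ldots,s_n$ that the truncation can omit is then $t_{n+1}$, whose value is zero. The approximate reduced costs at $s_1,\ldots,s_n$ are therefore exact. It follows that the pivot is made at $s_i$ for the smallest $i$ with $\phi_i<0$.

This pivot reverses the signs of $\phi_1,\ldots,\phi_i$ and leaves the others unchanged. It lowers the counter
$$\sum_{i\le n:\ \phi_i<0}2^{i-1}$$
by exactly one. The counter starts at $2^n-1$, and pivots in other blocks do not affect it. After $k<2^n-1$ pivots, some $\phi_i$ with $i\le n$ is therefore still negative. Lemma 2.2(a) gives
$$f^\star-f^k\ge2\beta(s_i)|\phi_i|\ge\alpha\beta(s_n)\ge\alpha(1-\rho)\rho^{3hn}.$$

Given $k\ge1$, let $n$ be the least power of two with $2^n>k+1$. Then $n\ge2$ and $2^{n/2}\le k+1$. Substituting $n\le2\log_2(k+1)$ proves the theorem. □

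## D Proof of Proposition 5.3

(a) Take two actions and start with action 1 everywhere. Every state $t\ge2$ earns zero and moves to state 2. At state 1, action 1 earns zero and moves to state 2. Action 2 earns 1, moves to each $t\ge3$ with probability $4^{-t}$, and moves to state 2 otherwise. A1–A3 hold with
$$w(1)=w(2)=1,\qquad w(t)=2^t\ \ (t\ge3),\qquad\kappa=2+4/\alpha,\qquad J=2,\qquad\lambda=\alpha^2.$$

A convergent algorithm eventually installs action 2 at state 1. When it first does so, it has read only entries involving states in $[N]$, for some $N\ge2$. Let $t=N+1$, and choose an integer $t'>t$ with
$$2/\alpha\le4^{-t}2^{t'}<4/\alpha.$$
Move the transition probability $4^{-t}$ from $t$ to $t'$, and give state $t'$ the reward $-2^{t'}$.

The new instance satisfies A1–A3 with the same $w,\kappa,J,\lambda$, and agrees with every entry read. The algorithm therefore makes the same pivot. That pivot now lowers the value of state 1 from 0 to at most $-1$.

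(b) Give state 1 eight actions, each leading into its own infinite deterministic path. At the states on these paths, all actions coincide. Initially all rewards are zero except $r(1,1)=-1$, and $\sigma^0\equiv1$. We will change some path rewards to $-1$. Only the action at state 1 matters, so every resulting instance has $E(1)=0$.

Run an algorithm that has the stated guarantee. After each of its first six pivots, place reward $-1$ at an unread state of the path currently selected at state 1. This does not change the run so far.

At each of these times, and at the start, the current action at state 1 has negative value. At least one of the actions $2,\ldots,8$ still has value zero. The current policy is thus not optimal, and the guarantee forces another pivot, so the construction can continue through six pivots. In the final instance, $f^\star-f^6>0=E(1)$, although $6\ge c^\star$. This contradicts the guarantee. □
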